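\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Persistent Lower Bounds for the Open-Loop Nash Error in Linear-Quadratic-Gaussian (LQG) Mean-Field Games with Delayed Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how small $\epsilon$ can be in an open-loop $\epsilon$-Nash equilibrium of the LQG game of Li and Wang, when the coefficients are constant and the only delay $\theta$ is in the control-average. We compute the least Nash error of decentralized strategies. It does not depend on the number $N$ of agents. In an explicit two-dimensional game with common noise, it is zero for horizons $T<2\theta$ and is a positive, increasing affine function of $T$ for all $T\ge2\theta$. Thus no choice of strategies gives an $O(1/\sqrt N)$ estimate on arbitrary horizons. In dimension one, before time $2\theta$, or without delay, the error vanishes off a discrete set of horizons. The possible sets of integers $m$ for which the error is positive almost everywhere on $[m\theta,(m+1)\theta]$ are exactly the finite and the cofinite subsets of $\{2,3,\dots\}$. If the consistency system is singular throughout infinitely many of these intervals, then it is singular for all $T\ge r\theta$, where $r$ is the rank of the interaction matrix. This cannot happen for $r\le1$, and the threshold is attained for every $r\ge2$. The main tool is a polynomial version of Henry's theorem on small solutions, for constant-coefficient equations with one delay.
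\end{abstract}

\section{Introduction}

Mean-field game (MFG) theory \cite{HCM,LL} treats a large population in two steps. One solves a consistency condition, also called the Nash certainty equivalence (NCE) system, and then shows that the resulting strategies form an $\epsilon$-Nash equilibrium of the $N$-agent game. For linear-quadratic models without delay the second step is well understood. The usual error $O(1/\sqrt N)$ was improved to $O(1/N)$ in \cite{HY}, and exact equilibria among decentralized strategies were constructed in \cite{WZFL}, in both cases under solvability conditions.

Li and Wang \cite{LW} introduced an LQG game in which each agent feels the average control of the others after a delay $\theta$. They assume only bounded coefficients and convex costs. They assert that the NCE system is well posed on an arbitrary horizon and yields $\epsilon=O(1/\sqrt N)$. Related delay models appear in \cite{HL,CFMS,FZ}; our comparisons are with the statements of \cite{LW}. Later results on arbitrary horizons for systems with memory use further structure: nonnegative definite kernels in \cite{ANV}, a monotone interaction in \cite{FMP}, and domination-monotonicity in \cite{Wu}.

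It is known that a linear-quadratic MFG may have no solution; see \cite[Section 7]{La}, \cite{CDL} and \cite[Section 3.4]{BTWY}. In those examples the horizon and the coefficients are matched so that a determinant vanishes. Determinant conditions on the whole time interval also govern the exact solvability of linear forward-backward stochastic equations \cite{Yong}. For \emph{approximate} equilibria, however, these obstructions are thin. With constant coefficients and no delay, the game below has $\epsilon$-Nash equilibria for every $\epsilon>0$ on all horizons outside a discrete set, even with common noise (Remark \ref{r:nodelay}).

We show that delay changes this conclusion. We work in the first special case of \cite[Section 5]{LW}, where only the interaction is delayed, with constant coefficients and open-loop strategies. We first compute the least Nash error over all decentralized strategy profiles. In a two-dimensional game satisfying the assumptions of \cite{LW}, it equals
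\[
0\quad\text{for }T<2\theta,\qquad\qquad \frac{1+T-2\theta}{2q_\theta}\quad\text{for }T\ge2\theta,
\]
for every $N\ge2$, with an explicit constant $q_\theta>0$. The lower bound remains valid if every agent observes all the noises. Hence the $O(1/\sqrt N)$ estimate of \cite[Theorem 4.1]{LW} needs a further hypothesis. Its proof presupposes a solution of the NCE system, and the monotonicity available for an individual agent's problem does not extend to the interaction term.

We then determine which patterns of failure are possible. Up to finitely many points, each interval $[m\theta,(m+1)\theta]$ has positive error everywhere or nowhere. The indices of the former intervals form a finite or cofinite subset of $\{2,3,\dots\}$, and every such set occurs. Moreover, if the NCE system is singular on infinitely many whole intervals, then it is singular from time $r\theta$ on, where $r$ is the rank of the interaction. This bound is sharp. To our knowledge, neither the lower bound on a half-line of horizons nor this classification was known.

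The examples are inspired by Popov's pointwise degenerate delay equations \cite{Po}. Here the degeneracy has to be produced within the Hamiltonian structure of a convex control problem. The classification rests on Proposition \ref{p:henry}. Henry \cite{He} proved that a solution of a linear autonomous delay equation which decays faster than every exponential vanishes after a fixed time. We need the analogous statement for determinants of solutions. We obtain it by adapting Ostrowski's method for Dirichlet series \cite{Os} (see also \cite{GS}) to the complex characteristic roots.

Section 2 sets up the game. Section 3 studies the horizons on which the NCE system is singular. Section 4 computes and classifies the least Nash error. Section 5 contains the three constructions.

\section{Problem formulation}

Let $N\ge2$ and let $W^0,W^1,\dots,W^N$ be independent, possibly multidimensional, standard Brownian motions. The augmented filtration of $(W^0,W^i)$ is denoted by $\mathcal F^i$, and that of all the noises by $\mathcal F$. Agent $\mathcal A_i$ chooses a control in $\mathcal U_i=L^2_{\mathcal F^i}(0,T;\R^k)$. Controls are zero at negative times. With $u^{(-i)}=\frac1{N-1}\sum_{j\ne i}u^j$, the state of $\mathcal A_i$ in $\R^n$ satisfies $x^i(0)=a$ and
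\begin{equation}\label{state}
dx^i(t)=\big[Ax^i(t)+Bu^i(t)+\widehat Bu^{(-i)}(t-\theta)\big]dt+\sigma\,dW^i(t)+\sigma^0dW^0(t).
\end{equation}
Its cost is
\begin{equation}\label{cost}
\mathcal J^i(u^i,u^{-i})=\frac12\E\Big[\int_0^T\big(\langle Rx^i,x^i\rangle+|u^i|^2\big)dt+\langle Mx^i(T),x^i(T)\rangle\Big],
\end{equation}
where $u^{-i}=(u^j)_{j\ne i}$. The following assumptions are in force throughout.
\begin{description}
\item[(H1)] $A,B,\widehat B,\sigma,\sigma^0$ are constant real matrices, $a\in\R^n$, and $\theta>0$.
\item[(H2)] $R$ and $M$ are constant, symmetric and positive semi-definite.
\end{description}
These games satisfy the assumptions of \cite{LW}. A constant positive definite control weight can be absorbed into $B$ and $\widehat B$.

\medskip
\textbf{Problem (LE).} Determine the least Nash error
\[
\epsilon_N(T)=\inf_{u\in\mathcal U_1\times\dots\times\mathcal U_N}\ \max_{1\le i\le N}\Big[\mathcal J^i(u^i,u^{-i})-\inf_{v\in\mathcal U_i}\mathcal J^i(v,u^{-i})\Big].
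\]
An $\epsilon$-Nash equilibrium exists if $\epsilon>\epsilon_N(T)$, and none exists if $\epsilon<\epsilon_N(T)$.

\medskip
We call $I_m=[m\theta,(m+1)\theta]$, $m\ge0$, the $m$-th \emph{cell}. We write $\mathcal E$ for the ring of exponential polynomials, that is, finite sums $\sum p_\lambda(t)e^{\lambda t}$ with $\lambda\in\C$ and $p_\lambda\in\C[t]$. The $\lambda$ with $p_\lambda\neq0$ are the \emph{exponents} of the sum.

\section{The NCE equation system and its resonant horizons}

Taking expectations in the consistency condition of \cite{LW}, with initial state $c$, gives
\begin{equation}\label{nce}
\left\{
\begin{aligned}
x'(t)&=Ax(t)-BB^\top y(t)-\widehat BB^\top y(t-\theta),\\
y'(t)&=-A^\top y(t)-Rx(t),\qquad t\in[0,T],\\
x(0)&=c,\qquad y(T)=Mx(T),\qquad y(t)=0\ \text{ for }t<0.
\end{aligned}\right.
\end{equation}
Let $Z$ solve $Z'(t)=HZ(t)+KZ(t-\theta)$, with $Z(0)=I$ and $Z(t)=0$ for $t<0$, where
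\[
H=\begin{pmatrix}A&-BB^\top\\-R&-A^\top\end{pmatrix},\qquad K=\begin{pmatrix}0&-\widehat BB^\top\\0&0\end{pmatrix}.
\]
Define $n\times n$ matrices $\Phi,\Psi$ by $\big(\Phi(T),\Psi(T)\big)=(-M,I)Z(T)$, and put $D=\det\Psi$. Then \eqref{nce} is equivalent to
\begin{equation}\label{shoot}
\Phi(T)c+\Psi(T)y(0)=0.
\end{equation}
The matrix $Z$ is continuous on $[0,\infty)$. By the method of steps, its entries agree on each cell with elements of $\mathcal E$. So on each cell $D$ vanishes identically or has finitely many zeros.

\begin{definition}
A horizon $T$ is \emph{resonant} if $D(T)=0$. The set of $m$ such that $D\equiv0$ on $I_m$ is denoted by $\mathcal R$.
\end{definition}

\begin{theorem}\label{t:res}
Let \textbf{\emph{(H1)}}--\textbf{\emph{(H2)}} hold and let $r=\rank\widehat B$.
\begin{enumerate}
\item[(i)] $\mathcal R\subset\{2,3,\dots\}$, and $\mathcal R=\emptyset$ if $n=1$.
\item[(ii)] If $\mathcal R$ is infinite, then $r\ge2$ and every $T\ge r\theta$ is resonant.
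\end{enumerate}
\end{theorem}

We first put \eqref{nce} in operator form. For a path $x$ let
\[
\mathcal Ox=(R^{1/2}x,M^{1/2}x(T))\in L^2(0,T;\R^n)\times\R^n .
\]
If $x'=Ax+Bu+\widehat Bv(\cdot-\theta)$ and $x(0)=c$, write $\mathcal Ox=Gu+Fv+Ec$. The operators $G$ and $F$ on $L^2(0,T;\R^k)$ are compact. Put
\[
Q_T=I+G^*G,\qquad L_T=Q_T+G^*F,\qquad b_T(c)=G^*Ec.
\]
The operator $L_T$ is Fredholm of index zero, so we may define
\begin{equation}\label{rho}
\begin{aligned}
\rho(T,c)&=\tfrac12\min_u\big\|Q_T^{-1/2}(L_Tu+b_T(c))\big\|^2\\
&=\tfrac12\max\big\{\langle b_T(c),w\rangle^2:\ L_T^*w=0,\ \langle Q_Tw,w\rangle\le1\big\}.
\end{aligned}
\end{equation}
Both expressions are half the squared norm of the projection of $Q_T^{-1/2}b_T(c)$ onto $\ker(L_T^*Q_T^{-1/2})$.

\begin{lemma}\label{l:op}
The horizon $T$ is resonant if and only if $L_T$ is not invertible, and $\rho(T,c)>0$ if and only if \eqref{nce} has no solution. Given $w$, let
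\[
\xi'=A\xi+Bw,\quad \xi(0)=0,\qquad \pi'=-A^\top\pi-R\xi,\quad \pi(T)=M\xi(T),
\]
with $\pi=0$ after $T$. Then
\begin{equation}\label{adj}
L_T^*w=w+B^\top\pi+\widehat B^\top\pi(\cdot+\theta),\qquad \langle b_T(c),w\rangle=\langle c,\pi(0)\rangle .
\end{equation}
\end{lemma}

\begin{proof}
For a continuous path $x$, let $y'=-A^\top y-Rx$, $y(T)=Mx(T)$, and $y=0$ after $T$. If $\tilde x'=A\tilde x+d$, integration by parts gives
\[
\langle\mathcal O\tilde x,\mathcal Ox\rangle=\langle\tilde x(0),y(0)\rangle+\int_0^T\langle d,y\rangle\,dt.
\]
Hence $G^*\mathcal Ox=B^\top y$, $F^*\mathcal Ox=\widehat B^\top y(\cdot+\theta)$ and $E^*\mathcal Ox=y(0)$. Taking $x=\xi$ proves \eqref{adj}. Taking for $x$ the state with $v=u$ and $x(0)=c$ gives $L_Tu+b_T(c)=u+B^\top y$. So the solutions of $L_Tu+b_T(c)=0$ are in bijection with those of \eqref{nce}.
\end{proof}

Replacing $(A,B,\widehat B,R)$ by $(\theta A,\sqrt\theta B,\sqrt\theta\widehat B,\theta R)$ rescales time in \eqref{nce} and makes the delay equal to one. For the rest of this section we take $\theta=1$.

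Let $\mathbb S$ be the set of formal series $\sum_\lambda p_\lambda(t)e^{\lambda t}$, $p_\lambda\in\C[t]$, with finitely many exponents in each right half-plane. It is a differential ring containing $\mathcal E$. Put $\Delta(s,z)=sI-H-zK$. A zero $\lambda$ of $\det\Delta(s,e^{-s})$ satisfies $|\lambda|\le\|H\|+\|K\|e^{-\re\lambda}$, so each right half-plane contains finitely many of them.

For functions of $(s,z)$ define
\[
\mathfrak d=\partial_s-z\partial_z,\qquad (\mathfrak t_cV)(s,z)=V(s-c,e^cz),\quad c\in\C.
\]
We call the nonzero constant multiples of $\mathfrak t_cP$ the \emph{translates} of $P$. If $V\in\C(s,z)$ and $V(s,e^{-s})$ has finitely many poles in each right half-plane, set
\[
\mathcal S[V]=\sum_\lambda\Res_{s=\lambda}e^{st}V(s,e^{-s})\in\mathbb S .
\]

\begin{lemma}\label{l:ind}
Let $P_1,\dots,P_h$ be irreducible factors of $\det\Delta$ in $\C[s,z]$, of degrees $d_l\ge1$ in $z$, none a translate of another. Let $0\ne\chi\in\C[s]$. Then the series
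\[
f_{lj}=\mathcal S\big[z^j/(\chi P_l)\big],\qquad 1\le l\le h,\quad 0\le j<d_l,
\]
together with all their derivatives, are algebraically independent over $\mathcal E$.
\end{lemma}

\begin{proof}
\emph{Step 1: the exponents.} Write $P_l=\sum_jp_j(s)z^j$. Both $p_0$ and $p_{d_l}$ are nonzero, since $\det\Delta(s,0)\not\equiv0$. If $P_l$ divided $\mathfrak dP_l$, comparison of degrees would give $\mathfrak dP_l=cP_l$ with $c$ constant. Then $p_j'=(c+j)p_j$ for all $j$, so at most one $p_j$ would be nonzero. Hence $P_l$ and $\mathfrak dP_l$ are coprime.

Let $\Lambda_l$ be the zero set of $P_l(s,e^{-s})$. It is infinite, for otherwise Hadamard's theorem would make this function a polynomial times a single exponential. On $\Lambda_l$ the real part is bounded above, and $e^{-\lambda}$ is a root of $P_l(\lambda,\cdot)$. Therefore
\begin{equation}\label{log}
|\re\lambda|=O(\log|\lambda|)\qquad\text{as }|\lambda|\to\infty\text{ in }\Lambda_l .
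\end{equation}
Taking a resultant in $z$ gives the following fact.

\smallskip
$(*)$ If $U\in\C[s,z]$ is not divisible by $P_l$, then $U(\lambda,e^{-\lambda})\ne0$ for all but finitely many $\lambda\in\Lambda_l$.
\smallskip

Apply $(*)$ to $U=\chi\,\mathfrak dP_l$. Apart from finitely many terms, we obtain
\begin{equation}\label{tail}
f_{lj}=\sum_{\lambda\in\Lambda_l}c_{l\lambda}\,e^{-j\lambda}e^{\lambda t},\qquad c_{l\lambda}\in\C\setminus\{0\}.
\end{equation}

\emph{Step 2: linearization.} Suppose that a nonzero polynomial $\mathcal P$ over $\mathcal E$, in variables $X_{ljk}$, vanishes at $X_{ljk}=f_{lj}^{(k)}$. Choose it of least total degree. It is not constant. Discard the indices $l$ that do not occur in it. By \eqref{log}, $\im\lambda$ is unbounded on the remaining sets $\Lambda_l$. We assume it is unbounded above on one of them; otherwise replace $\im$ by $-\im$ in what follows.

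Order $\C$ lexicographically by $(\re,\im)$, and write $\prec$ for this order. Put $a_{ljk}=(\partial\mathcal P/\partial X_{ljk})(f)$. By minimality, for each $l$ these series are not all zero. Let $\mu_l$ be the largest exponent that occurs in them, and let $\alpha_{ljk}(t)$ be the coefficient of $e^{\mu_lt}$ in $a_{ljk}$. The polynomial
\[
U_l(t,s,z)=\sum_{j,k}\alpha_{ljk}(t)s^kz^j
\]
is nonzero and has degree less than $d_l$ in $z$.

For $x>0$ write $f=f^0+g$, where $f^0$ consists of the terms with $\re\lambda\ge-x$. Let $\Lambda_l^x=\{\lambda\in\Lambda_l:\re\lambda<-x\}$. Taylor's formula gives
\begin{equation}\label{taylor}
0=\mathcal P(f^0)+\sum_{l,j,k}a^0_{ljk}\,g_{lj}^{(k)}+\mathcal N(g).
\end{equation}
All coefficients here lie in $\mathcal E$, and all monomials of $\mathcal N$ have degree at least two. The real parts of the exponents of $f$ are bounded above. So there is $C_0>\max_l|\re\mu_l|$, independent of $x$, such that the exponents of these coefficients have real part at most $C_0$, and those of $a_{ljk}-a^0_{ljk}$ have real part at most $C_0-x$.

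Fix $x>4C_0$. Then $\mu_l$ and $\alpha_{ljk}$ are unchanged when $a$ is replaced by $a^0$. We also take $x$ so large that:
\begin{itemize}
\item $g_{lj}$ is the sum \eqref{tail} restricted to $\Lambda_l^x$;
\item $U_l(\cdot,\lambda,e^{-\lambda})\not\equiv0$ for all $\lambda\in\Lambda_l^x$;
\item the sets $\Lambda_l^x+\mu_l$ are pairwise disjoint.
\end{itemize}
For the second property apply $(*)$ to a nonzero coefficient of $U_l$ in $t$. For the third apply it to $\mathfrak t_{\mu_{l'}-\mu_l}P_{l'}$, $l'\ne l$.

\emph{Step 3: cancellation.} Let $\Gamma=\bigcup_l(\Lambda_l^x+\mu_l)$ and $y=x-C_0>3C_0$. Then $\re\gamma<-y$ on $\Gamma$. For $\gamma=\lambda+\mu_l\in\Gamma$, the linear part of \eqref{taylor} contains the nonzero term $c_{l\lambda}U_l(t,\lambda,e^{-\lambda})e^{\gamma t}$. Some other term must have the same exponent. By disjointness, one of the following holds:
\begin{enumerate}
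\item[(a)] $\gamma$ is one of the finitely many exponents of $\mathcal P(f^0)$;
\item[(b)] $\gamma=\gamma_1+\nu$, with $\gamma_1\in\Gamma$ and $\nu\prec0$;
\item[(c)] $\gamma=\gamma_1+\dots+\gamma_q+\nu$, with $2\le q\le\deg\mathcal P$, $\gamma_i\in\Gamma$, and
\[
\re\nu\le(q+1)C_0<(q-1)y .
\]
\end{enumerate}
In (b) and (c), $\nu$ is an exponent of a coefficient in \eqref{taylor} minus the relevant $\mu_l$'s, so it ranges over a finite set. In both cases $\gamma\prec\gamma_i$ for every $i$.

Choose $\delta>0$ so small that $\ell=\re+\delta\im$ satisfies $\ell(\gamma)\le-y$ in (a), $\ell(\nu)\le0$ in (b), and $\ell(\nu)\le(q-1)y$ in (c). Each element of $\Gamma$ has finitely many elements of $\Gamma$ above it. Induction from the top therefore gives $\ell\le-y$ on $\Gamma$. Thus $\delta\im\gamma\le|\re\gamma|$ on $\Gamma$, which contradicts \eqref{log} along a sequence with $\im\gamma\to+\infty$.
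\end{proof}

The lemma did not use the special form of $H$ and $K$, and neither does the next result.

\begin{proposition}\label{p:henry}
Let $H,K$ be constant square matrices with $\rank K\le r$, and let $Z$ be the fundamental matrix of $Z'(t)=HZ(t)+KZ(t-1)$. Let $g(t)$ be a polynomial in the entries of $Z(t)$. Then either $g=0$ on $[r,\infty)$, or there is $C$ such that $\max_{[m,m+1]}|g|\ge e^{-Cm}$ for all large $m$.
\end{proposition}

\begin{proof}
For $V=\sum_{j\ge0}V_j(s)z^j$ with $V_j\in\C(s)$, and noninteger $t>0$, put
\[
\mathcal L[V](t)=\sum_{j<t}\sum_\lambda\Res_{s=\lambda}e^{s(t-j)}V_j(s).
\]
Both $\mathcal L$ and $\mathcal S$ are linear and obey the rules
\begin{equation}\label{rules}
[sV]=\partial_t[V],\qquad[\mathfrak dV]=-t[V],\qquad[\mathfrak t_cV]=e^{ct}[V].
\end{equation}
If $V\in\C(s)[z]$ has degree at most $r$, then $\mathcal S[V]\in\mathcal E$ and $\mathcal L[V](t)=\mathcal S[V](t)$ for $t>r$.

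The Laplace transform of $Z$ is $\Delta(s,e^{-s})^{-1}$. Expanding it in powers of $e^{-s}$ gives $Z=\mathcal L[\Delta^{-1}]$. Also $\Delta(s,e^{-s})^{-1}-I/s=O(|s|^{-2})$ at infinity in each right half-plane. Moving the inversion contour to the left therefore shows that $\mathcal S[\Delta^{-1}]$ is an asymptotic expansion of $Z$: for every $x$, its terms with $\re\lambda\ge-x$ sum to $Z(t)+O(e^{-xt})$.

Every minor of $\Delta$ has degree at most $r$ in $z$. Expand an entry of $\Delta^{-1}$ into partial fractions in $z$ over $\C(s)$. We obtain a polynomial of degree at most $r$, plus proper fractions $U/P^k$ with $P$ an irreducible factor of $\det\Delta$.

We remove the multiple poles by Hermite's reduction. Let $k\ge2$. Since $P$ and $\mathfrak dP$ are coprime, there is $V$ with $\deg_zV<\deg_zP$ and $(1-k)V\mathfrak dP\equiv U$ modulo $P$. Then $U/P^k-\mathfrak d(V/P^{k-1})$ is a proper fraction with denominator $P^{k-1}$. By induction, $U/P^k$ is a sum of terms $\mathfrak d^i(V/P)$ with $V/P$ proper.

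Choose one factor $P_l$ from each class of translates. The terms then take the form $\mathfrak d^i\mathfrak t_c(V/P_l)$, with $V\in\C(s)[z]$ of degree less than $d_l$. Let $\chi(s)$ be a common denominator of all these $V$, and put $V_{lj}=z^j/(\chi P_l)$. By \eqref{rules},
\begin{align*}
Z&=Z_0+\sum_{l,j}\mathcal D_{lj}\,\mathcal L[V_{lj}]\qquad\text{for noninteger }t>r,\\
\mathcal S[\Delta^{-1}]&=Z_0+\sum_{l,j}\mathcal D_{lj}\,\mathcal S[V_{lj}].
\end{align*}
Here $Z_0$ is a matrix over $\mathcal E$, and the $\mathcal D_{lj}$ are matrices of differential operators with coefficients in $\mathcal E$. They are the same in both lines.

Substituting the first line into $g$ expresses $g$, for noninteger $t>r$, as a polynomial $\mathcal P$ over $\mathcal E$ in the $\mathcal L[V_{lj}]$ and their derivatives. If $\mathcal P=0$, then $g=0$ on $[r,\infty)$ by continuity.

Suppose $\mathcal P\ne0$. By the second line, the asymptotic expansion of $g$ is $\mathcal P$ evaluated at the $\mathcal S[V_{lj}]$. It is nonzero by Lemma \ref{l:ind}. Hence
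\[
g(t)=t^je^{\alpha t}\Big(\sum_{\nu}c_\nu e^{i\omega_\nu t}+o(1)\Big),
\]
where $\alpha$ is real, the sum is finite and nonempty, the $\omega_\nu$ are distinct reals, and $c_\nu\ne0$. A shift of time changes only the phases of the $c_\nu$. By equivalence of norms in finite dimension, the maximum modulus of the sum on $[m,m+1]$ is bounded below uniformly in $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:res}]
For $T\le1$ we have $F=0$, so $L_T=Q_T$ is invertible. In particular $D(1)\ne0$, and $0,1\notin\mathcal R$. If $\mathcal R$ is infinite, Proposition \ref{p:henry} with $g=D$ gives $D=0$ on $[r,\infty)$. Since $D(1)\ne0$, this forces $r\ge2$.

Let $n=1$ and $\gamma=\widehat BB^\top$. Then $D=Y-MX$, where $(X,Y)^\top=Z(0,1)^\top$ is the second column of $Z$. If $R\gamma=0$, then $D$ is analytic on $[1,\infty)$ and $D(1)\ne0$, so $\mathcal R=\emptyset$. Otherwise $\mu=(A^2+RBB^\top)^{1/2}>|A|$ and $X=-(Y'+AY)/R$. The Laplace transform of $Y$ is
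\[
\frac{s-A}{s^2-\mu^2-R\gamma e^{-s}}=\sum_{j\ge0}\frac{(s-A)(R\gamma)^je^{-js}}{(s^2-\mu^2)^{j+1}} .
\]
On $I_m$, the coefficient of $T^me^{\mu T}$ in $D$ is therefore
\[
\Big(1+\frac{M(\mu+A)}R\Big)\frac{(\mu-A)(R\gamma)^me^{-m\mu}}{m!\,(2\mu)^{m+1}}\ne0.\qedhere
\]
\end{proof}

\section{$\epsilon$-Nash equilibrium analysis}

We now return to the $N$-agent game. The columns of $\sigma^0$ and $\sigma$ are denoted by $\sigma^0_l$ and $\sigma_l$.

\begin{definition}
The set of $m$ such that $\epsilon_N(T)>0$ for infinitely many $T\in I_m$ is denoted by $\mathcal K$.
\end{definition}

\begin{theorem}\label{t:main}
Let \textbf{\emph{(H1)}}--\textbf{\emph{(H2)}} hold.
\begin{enumerate}
\item[(i)] For all $N\ge2$ and $T>0$,
\begin{equation}\label{formula}
\epsilon_N(T)=\epsilon_*(T):=\rho(T,a)+\sum_l\int_0^T\rho(\tau,\sigma^0_l)\,d\tau .
\end{equation}
If no horizon in $(0,T]$ is resonant, an exact Nash equilibrium exists.
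\item[(ii)] If $m\in\mathcal K$, then $\epsilon_N>0$ at all but finitely many points of $I_m$. The set $\mathcal K$ is a finite or cofinite subset of $\{2,3,\dots\}$. It is empty if $n=1$. It is finite if $\rank\widehat B\le1$ and $\sigma^0=0$.
\item[(iii)] For every $\theta>0$, every finite or cofinite subset of $\{2,3,\dots\}$ equals both $\mathcal K$ and $\mathcal R$ for some game with $R,M$ positive definite and $\sigma^0=0$. Every finite set is obtained with $\rank\widehat B\le1$. For $r\ge2$, the set $\{r,r+1,\dots\}$ is obtained with $\rank\widehat B=r$.
\end{enumerate}
\end{theorem}

We prove the two inequalities in \eqref{formula} separately. Both use the restrictions of the operators to the remaining time interval, a device also used in \cite{ANV}.

Fix $T$. Let $\Pi_s$ be multiplication by $1_{[s,T]}$, and identify $L^2(s,T)$ with $L^2(0,T-s)$. Put $E^sc=\mathcal O(1_{\{t\ge s\}}e^{A(t-s)}c)$. Causality and time invariance give
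\begin{equation}\label{restrict}
\Pi_sQ_T\Pi_s=Q_{T-s},\qquad\Pi_sL_T\Pi_s=L_{T-s},\qquad\Pi_sG^*E^sc=b_{T-s}(c).
\end{equation}
Extend the first two operators by the identity on $L^2(0,s)$. All three objects are then norm continuous in $s$, because $Q_T-I$ and $L_T-I$ are compact.

Let $s\mapsto\varphi_s\in L^2(0,T;\R^k)$ be deterministic and square integrable, and let $W$ be a component of one of the noises. Split
\begin{equation}\label{split}
\int_0^T\varphi_s\,dW(s)=\int_0^T\Pi_s\varphi_s\,dW(s)+\int_0^T(I-\Pi_s)\varphi_s\,dW(s).
\end{equation}
At time $t$ the first term on the right uses only increments before $t$, and the second only increments after $t$. So the first is adapted to $W$, and the second is orthogonal to $L^2_{\mathcal F}(0,T;\R^k)$.

The cost is $\mathcal J^i=\frac12\E\|u^i\|^2+\frac12\E\|Gu^i+Fu^{(-i)}+X^i\|^2$, where
\[
X^i=Ea+\sum_l\int_0^TE^s\sigma^0_l\,dW^0_l(s)+\sum_l\int_0^TE^s\sigma_l\,dW^i_l(s).
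\]
Put $g^i=Q_Tu^i+G^*Fu^{(-i)}+G^*X^i$. The gain from replacing $u^i$ by $u^i-v$ is
\begin{equation}\label{gain}
\mathcal J^i(u^i,u^{-i})-\mathcal J^i(u^i-v,u^{-i})=\E\langle g^i,v\rangle-\tfrac12\E\langle Q_Tv,v\rangle .
\end{equation}

For $\alpha>0$ let $u^\alpha(\tau,c)$ minimize $\|Q_\tau^{-1/2}(L_\tau u+b_\tau(c))\|^2+\alpha\|u\|^2$, and let
\[
w^\alpha(\tau,c)=Q_\tau^{-1}\big(L_\tau u^\alpha(\tau,c)+b_\tau(c)\big).
\]
With the identification above, both are continuous in $s=T-\tau$. Writing $S=Q_\tau^{-1/2}L_\tau$, we have
\[
Q_\tau^{1/2}w^\alpha=\alpha(SS^*+\alpha)^{-1}Q_\tau^{-1/2}b_\tau(c).
\]
So $w^\alpha$ is bounded uniformly in $\alpha$ and $\tau\le T$. By the spectral theorem it converges, as $\alpha\downarrow0$, to a measurable family $w(\tau,c)$ with
\begin{equation}\label{w}
L_\tau^*w=0,\qquad\langle b_\tau(c),w\rangle=\langle Q_\tau w,w\rangle=2\rho(\tau,c).
\end{equation}
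For any of these families $\varphi$, put
\[
\mathbb I[\varphi]=\varphi(T,a)+\sum_l\int_0^T\varphi(T-s,\sigma^0_l)\,dW^0_l(s),
\]
with $\varphi(T-s,\cdot)$ placed on $[s,T]$. This process is adapted to the common noise.

\begin{lemma}\label{l:lower}
For every profile of controls in $L^2_{\mathcal F}(0,T;\R^k)$, some agent gains at least $\epsilon_*(T)$ by subtracting $\mathbb I[w]$ from its control.
\end{lemma}

\begin{proof}
Take $v=\mathbb I[w]$, and let a bar denote the average over all agents. The average of $u^{(-i)}$ is $\bar u$, so $\bar g=L_T\bar u+G^*\bar X$. By \eqref{restrict} and \eqref{w}, we have $L_T^*w(T,a)=0$ and $\Pi_sL_T^*w(T-s,\sigma^0_l)=0$. Thus \eqref{split} gives
\[
\E\langle L_T\bar u,v\rangle=\E\langle\bar u,L_T^*v\rangle=0.
\]
The It\^o isometry and \eqref{w} give $\E\langle G^*\bar X,v\rangle=\E\langle Q_Tv,v\rangle=2\epsilon_*(T)$. Hence the average of the gains \eqref{gain} is $\epsilon_*(T)$.
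\end{proof}

\begin{lemma}\label{l:upper}
We have $\epsilon_N(T)\le\epsilon_*(T)$. If no horizon in $(0,T]$ is resonant, there is an exact Nash equilibrium.
\end{lemma}

\begin{proof}
Use the profile
\[
u^i=\mathbb I[u^\alpha]-\sum_l\int_0^TQ_{T-s}^{-1}b_{T-s}(\sigma_l)\,dW^i_l(s)\in\mathcal U_i ,
\]
and project $g^i$ orthogonally onto $\mathcal U_i$. The integrals against $W^j$, $j\notin\{0,i\}$, project to zero by independence. The projections of those against $W^i$ cancel by \eqref{restrict} and \eqref{split}. What remains is $\mathbb I[L_\tau u^\alpha+b_\tau]$, which is also the projection of $Q_T\mathbb I[w^\alpha]$. For $v\in\mathcal U_i$, the gain \eqref{gain} is therefore
\[
\E\langle Q_T\mathbb I[w^\alpha],v\rangle-\tfrac12\E\langle Q_Tv,v\rangle\le\tfrac12\E\big\langle Q_T\mathbb I[w^\alpha],\mathbb I[w^\alpha]\big\rangle .
\]
The right side tends to $\epsilon_*(T)$ as $\alpha\downarrow0$, by the It\^o isometry and dominated convergence. If there is no resonant horizon, $L_{T-s}^{-1}$ is continuous and bounded in $s$. We may then replace $u^\alpha$ by $-L_\tau^{-1}b_\tau$ and $w^\alpha$ by $0$.
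\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Part (i) follows from Lemmas \ref{l:lower} and \ref{l:upper}. For (ii), Lemma \ref{l:op} and \eqref{shoot} show that
\[
\rho(T,c)>0\iff\rank\big(\Psi(T),\Phi(T)c\big)>\rank\Psi(T).
\]
On each cell both ranks are constant outside a finite set, by analyticity. Let $\mathcal K(c)\subset\mathcal R$ be the set of $m$ for which these two constants differ. By Proposition \ref{p:henry}, each minor of the two matrices vanishes identically on all large cells or on no large cell. So both constants are independent of $m$ for large $m$, and $\mathcal K(c)$ is finite or cofinite.

Let $m_0$ be the least element of $\bigcup_l\mathcal K(\sigma_l^0)$, with $m_0=\infty$ if this set is empty. The sum of integrals in \eqref{formula} is positive exactly when $T>m_0\theta$. Hence
\[
\mathcal K=\mathcal K(a)\cup\{m:m\ge m_0\},
\]
and $\epsilon_N$ is positive off a finite set on each of these cells. The remaining claims of (ii) follow from Theorem \ref{t:res}.

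For (iii), the empty set is obtained with $\widehat B=0$. Nonempty finite sets and the sets $\{r,r+1,\dots\}$ are obtained in Propositions \ref{p:finite} and \ref{p:tail} below. A cofinite set is the union of a finite set and such a tail. For a direct sum of two games, \eqref{nce} splits into two systems, so both $\mathcal R$ and $\mathcal K$ are the corresponding unions.
\end{proof}

\begin{remark}
Lemma \ref{l:lower} allows arbitrary $\mathcal F$-adapted profiles. So $\epsilon_*(T)$ is also a lower bound in the open-loop game in which every agent observes all the noises. We make no claim about closed-loop strategies.
\end{remark}

\begin{remark}\label{r:nodelay}
The proofs of Lemma \ref{l:op} and of \eqref{formula} also apply when $\theta=0$. In that case $D$ is entire and $D(0)=1$. Thus $\epsilon_N(T)=0$ outside a discrete set of horizons, for every $\sigma^0$.

For $\theta>0$ and fixed other coefficients, the same conclusion holds for almost every $\widehat B$. Indeed, each $D(m\theta)$ is a polynomial in $\widehat B$ which is nonzero at $\widehat B=0$, so $\mathcal R=\emptyset$ for almost every $\widehat B$. The coefficients in the next section therefore have to be special. The horizon does not.
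\end{remark}

\section{Special cases}

\textbf{Case I: a two-dimensional game.}
Let $n=k=2$ and let $\theta>0$ be arbitrary. Take $A=0$, $B=I$,
\begin{equation}\label{planar}
\begin{gathered}
\widehat B=\begin{pmatrix}\beta-1&-1\\-\beta&0\end{pmatrix},\qquad
\beta=\frac{1+\theta+\sinh\theta\cosh\theta}{\sinh\theta-\theta},\\
\langle Rx,x\rangle=x_2^2,\qquad\langle Mx,x\rangle=(x_1+x_2\cosh\theta)^2 .
\end{gathered}
\end{equation}
Put $\mathbf 1=(1,1)^\top$ and
\[
q_\theta=1+\theta+\sinh\theta\cosh\theta+\beta^2\int_0^\theta(\cosh t-1)^2dt .
\]

\begin{proposition}\label{p:planar}
For all $N\ge2$ and all $a,\sigma,\sigma^0$, the game \eqref{planar} has an exact Nash equilibrium when $T<2\theta$, while
\[
\epsilon_N(T)=\frac{\langle a,\mathbf 1\rangle^2+(T-2\theta)\,|(\sigma^0)^\top\mathbf 1|^2}{2q_\theta}\qquad\text{for all }T\ge2\theta .
\]
\end{proposition}

\begin{proof}
Write $\xi$ and $\pi$ from Lemma \ref{l:op} as functions of the remaining time $\tau=T-t$. By \eqref{adj}, the elements of $\ker L_T^*$ are the functions $w=-\xi'$, where
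\begin{equation}\label{rev}
\xi'(\tau)=\pi(\tau)+\widehat B^\top\pi(\tau-\theta),\qquad\pi'=(0,\xi_2)^\top,\qquad\pi(0)=M\xi(0),
\end{equation}
$\pi=0$ for $\tau<0$, and $\xi(T)=0$. For such $w$ we have $\langle b_T(c),w\rangle=\langle c,\pi(T)\rangle$. System \eqref{rev} does not involve $T$, and its solutions are determined by $\xi(0)\in\R^2$.

One solution is
\[
\pi_1=1,\qquad\pi_2=\cosh\big((\theta-\tau)_+\big),\qquad\xi_2=-\sinh\big((\theta-\tau)_+\big),
\]
\[
\xi_1=\begin{cases}1+\sinh\theta\cosh\theta+\tau,&0\le\tau\le\theta,\\
\beta\big[\sinh\big((2\theta-\tau)_+\big)-(2\theta-\tau)_+\big],&\tau\ge\theta.\end{cases}
\]
The differential equations follow by substitution, and the choice of $\beta$ makes $\xi_1$ continuous. Also $\xi_1(0)+\xi_2(0)\cosh\theta=1$, so $M\xi(0)=(1,\cosh\theta)^\top=\pi(0)$.

A second, independent solution starts from $\tilde\xi(0)=(-\cosh\theta,1)^\top$. It has $\tilde\pi(0)=0$ and $\tilde\pi_1\equiv0$, so $\tilde\xi_2(\tau)=\cosh\tau$.

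For $0<T<2\theta$ we show that there is no resonance. This is known for $T\le\theta$. For $\theta\le T<2\theta$ we have $\xi_1(T)>0$, $\xi_2(T)=0$ and $\tilde\xi_2(T)>0$. So $\xi(T)$ and $\tilde\xi(T)$ are independent, and $\ker L_T^*=\{0\}$.

For $T\ge2\theta$ we have $\xi(T)=0\ne\tilde\xi(T)$. So $\ker L_T^*$ is spanned by $w=-\xi'$. Moreover $\pi(T)=\mathbf 1$ and
\[
\langle Q_Tw,w\rangle=\int_0^{2\theta}\big(|\xi'|^2+\xi_2^2\big)d\tau+1=q_\theta .
\]
By \eqref{rho}, $\rho(T,c)=\langle c,\mathbf 1\rangle^2/(2q_\theta)$. Now apply Theorem \ref{t:main}(i).
\end{proof}

The choice $a=\sigma^0=(1,0)^\top$ gives the formula in the introduction. By Theorem \ref{t:main}(ii), neither the dimension $2$ nor the starting time $2\theta$ can be lowered.

\medskip
\textbf{Case II: any finite set of cells, with an interaction of rank one.}
By rescaling we take $\theta=1$. The last two constructions use the same family of games. Fix numbers $\mu_0,\dots,\mu_p>0$, a real $(p+1)\times(p+1)$ matrix $C$, real functions $f_{jl}\in\mathcal E$, and $o\in\R^{p+1}$. The control lies in $\R^{p+1}$. The state is $(x,\zeta)$, with $x(0)=0\in\R^{p+1}$ and drift
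\[
\big(u^i(t)+Cu^{(-i)}(t-1),\ \ A_0\zeta(t)+B_0u^{(-i)}(t-1)\big).
\]
Write $(f*g)(t)=\int_0^tf(s)g(t-s)\,ds$. Every real element of $\mathcal E$ has the form $\psi^\top e^{A_0t}b$. Using one block for each filter $f_{jl}$ and one constant coordinate, we can choose $A_0$, $B_0$, $\zeta(0)$ and vectors $\psi_j$ so that, without noise,
\[
\langle\psi_j,\zeta(T)\rangle=\sum_l\big(f_{jl}*u^{(-i)}_l\big)(T-1)-o_j\qquad\text{for }T\ge1.
\]
Take $\sigma^0=0$ and any $\sigma$. Let $R$ and $M$ be given by the positive definite forms
\[
\sum_j\mu_j^2x_j^2+|\zeta|^2\qquad\text{and}\qquad\sum_j\mu_j^{-1}\big(\mu_jx_j+\langle\psi_j,\zeta\rangle\big)^2+|\zeta|^2 .
\]
In terms of the coordinates of $u=-B^\top y$, system \eqref{nce} with this initial state becomes, for $T\ge1$,
\begin{gather}
u_j''(t)=\mu_j^2\big(u_j(t)+(Cu)_j(t-1)\big),\qquad u_j'(0)=0,\label{ode}\\
u_j(T)+\mu_j^{-1}u_j'(T)+\sum_l(f_{jl}*u_l)(T-1)=o_j,\qquad0\le j\le p.\label{bc}
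\end{gather}
The other unknowns in \eqref{nce} are determined by $u$. Equation \eqref{ode} determines $u$ from $q=u(0)$. So \eqref{bc} is a square system $\Theta(T)q=o$, and $T$ is resonant exactly when $\det\Theta(T)=0$.

\begin{proposition}\label{p:finite}
For distinct integers $m_1,\dots,m_p\ge2$, there is a game in this family with $\rank\widehat B=1$ and $\mathcal R=\mathcal K=\{m_1,\dots,m_p\}$.
\end{proposition}

\begin{proof}
Let $\mu_0=1$, $Cu=(u_0+\dots+u_p,0,\dots,0)^\top$ and $o=(0,1,\dots,1)^\top$. Let $f_{0l}=0$, and let $f_{jl}=f_j$ be independent of $l$ for $j\ge1$. Use a single block for each $f_j$. Only the sum of the control coordinates is then transmitted, so $\rank\widehat B=1$. Put
\[
\kappa(s)=\frac{e^{-s}}{s^2-1},\qquad S_m=1+\kappa+\dots+\kappa^{m-1},\qquad\omega_l(s)=\frac s{s^2-\mu_l^2}.
\]
A hat denotes the Laplace transform. For $v=\sum_lu_l$, equation \eqref{ode} gives $\hat v=\sum_lq_l\omega_l/(1-\kappa)$ and $\hat u_0=q_0\omega_0+\kappa\hat v$. Expand in powers of $\kappa$ and keep the terms whose delay has elapsed. For $T\in I_m$, $m\ge1$, this gives
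\begin{equation}\label{theta}
\begin{aligned}
\Theta_{0l}(T)&=\delta_{0l}e^T+\sum\Res\ e^{sT}(1+s)\kappa S_m\omega_l,\\
\Theta_{jl}(T)&=\delta_{jl}e^{\mu_jT}+\sum\Res\ e^{s(T-1)}\hat f_jS_m\omega_l,\qquad j\ge1,
\end{aligned}
\end{equation}
where the sums run over all poles in $s$.

For $m\ge2$ the function $S_m$ vanishes at the infinitely many roots of $e^{-s}=e^{2\pi i/m}(s^2-1)$. At each zero of $S_m$ we have $|\kappa|=1$, so $\re s<2$ and $s\ne\pm1$. Choose a finite set $\Lambda_j$ of at least $2m_j+2p$ zeros of $S_{m_j}$, closed under conjugation. Choose distinct $\mu_1,\dots,\mu_p\ge3$, larger than the moduli of all the chosen zeros. Define $f_j$ by the strictly proper real rational function
\[
\hat f_j(s)=c_j\,\frac{(s^2-1)^{m_j}\prod_{l=1}^p(s^2-\mu_l^2)}{(s-\mu_j)\prod_{\lambda\in\Lambda_j}(s-\lambda)},
\]
with $c_j$ chosen so that $\hat f_j(\mu_j)S_{m_j}(\mu_j)=-2e^{\mu_j}$.

The function $\hat f_jS_{m_j}\omega_l$ is entire for $l\ne j$. For $l=j$ its only pole is $\mu_j$, which contributes $-e^{\mu_jT}$ to \eqref{theta}. So row $j$ of $\Theta$ vanishes on $I_{m_j}$. Since $o_j=1$, system \eqref{nce} has no solution there, and $m_j\in\mathcal K$.

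Now let $m\ge1$ differ from all the $m_j$. In column $0$ of \eqref{theta} all exponents have real part less than $2$. The same holds in column $l\ge1$, except for the exponent $\mu_l$. That exponent occurs only in rows $0$ and $l$, with constant coefficients $d_l'$ and $d_l$, where
\[
d_l=1-S_m(\mu_l)/S_{m_l}(\mu_l)\ne0
\]
because $\kappa(\mu_l)>0$. As $\mu_l\ge3$, a term of $\det\Theta$ with exponent $1+\mu_1+\dots+\mu_p$ must take $\mu_l$ from every column $l\ge1$. The coefficient of this exponential is therefore the coefficient of $e^T$ in
\[
d_1\cdots d_p\Big(\Theta_{00}-\sum_{l\ge1}\frac{d_l'}{d_l}\Theta_{l0}\Big).
\]
In \eqref{theta}, the pole at $s=1$ has order exactly $m+1$ for $\Theta_{00}$, and at most $m$ for $\Theta_{l0}$. So the coefficient is a polynomial in $T$ of degree exactly $m$, and $m\notin\mathcal R$. Since $\sigma^0=0$ gives $\mathcal K\subset\mathcal R$, the result follows.
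\end{proof}

If we take $\sigma^0=a$ in this example, \eqref{formula} gives $\epsilon_N(T)>0$ for all $T\ge\min_jm_j$. So the condition $\sigma^0=0$ cannot be dropped from the last claim of Theorem \ref{t:main}(ii).

\medskip
\textbf{Case III: resonance on all cells from the $r$-th on.}

\begin{proposition}\label{p:tail}
For every $r\ge2$, there is a game in the family of Case II with $\rank\widehat B=r$ and $\mathcal R=\mathcal K=\{r,r+1,\dots\}$.
\end{proposition}

\begin{proof}
Take $p=r-1$, all $\mu_j=1$, $Cu=(0,u_0,\dots,u_{p-1})^\top$ and $o=(1,0,\dots,0)^\top$. Only the filters $f_{00}$ and $f_{0p}$ will be nonzero. Let $g_h\in\mathcal E$ have Laplace transform $s/(s^2-1)^{h+1}$. Then \eqref{ode} gives
\[
u_j(t)=\sum_{h=0}^jq_{j-h}\,g_h(t-h)1_{\{t\ge h\}}.
\]
The equations \eqref{bc} with $j\ge1$ are triangular with diagonal entries $e^T$. On $I_m$ they give $q_j=c_{jm}(T)q_0$, where $c_{0m}=1$. The $c_{jm}$ are real elements of $\mathcal E$. They do not depend on the filters, nor on $m$ once $m\ge p$. The remaining equation is $\Theta_m(T)q_0=1$, where for $m\ge1$
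\[
\Theta_m(T)=e^T+(f_{00}*\cosh)(T-1)+\sum_{h=0}^{\min(p,m-1)}c_{p-h,m}(T)\,(f_{0p}*g_h)(T-1-h).
\]
We regard $\Theta_m$ as an element of $\mathcal E$, defined for all real $T$. Note that $\Theta_m=\Theta_r$ for $m\ge r$.

The functionals
\[
f\mapsto(f*g_h)(-h)=-\int_{-h}^0f(s)g_h(-h-s)\,ds,\qquad1\le h\le p,
\]
are linearly independent on real polynomials. Indeed, their densities have strictly increasing supports, and polynomials are dense in $C[-p,0]$. Choose a polynomial $f_{0p}$ on which they take the value $0$ for $h<p$ and $-e$ for $h=p$. Whatever $f_{00}$ is, we then have
\[
\Theta_m(1)=e\quad\text{for }1\le m<r,\qquad\Theta_r(1)=0 .
\]
Let $-\varphi(T-1)$ be $\Theta_r(T)$ without its $f_{00}$ term. Then $\varphi\in\mathcal E$ and $\varphi(0)=0$. Put $f_{00}(t)=\varphi'(t)-\int_0^t\varphi$. Taking Laplace transforms shows that $f_{00}*\cosh=\varphi$, so $\Theta_r\equiv0$.

Thus \eqref{nce} has no solution for any $T\ge r$, while each earlier cell contains only finitely many resonant horizons. Finally, $\widehat B$ has $r$ columns, and Theorem \ref{t:res}(ii) excludes a smaller rank.
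\end{proof}

\end{document}
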